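\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\adam}{\textsc{Adam}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\sd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{A Short Proof of the Long-Run Convergence of the ADAM Algorithm
for Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\adam\ is a stochastic gradient method with momentum and coordinate-wise
learning rates. Barakat and Bianchi proved that, for a non-convex objective and
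under a stability condition, its constant stepsize iterates approach the
critical points in the long run as the stepsize tends to zero. Their proof goes
through a differential equation with an irregular vector field, weak
convergence of processes, and the invariant measures of a semiflow. We give an
elementary proof which stays in discrete time. It consists of a one-step
inequality for an explicit Lyapunov function, which is truncated at a fixed
level and then summed. The proof needs fewer assumptions than the original one,
and it bounds the time-averaged squared gradient on every bounded set of states.
\end{abstract}

\section{Introduction}

Let $F(x):=\bE(f(x,\xi))$ be a smooth, possibly non-convex function on $\bR^d$,
to be minimized from the gradients of $f(\,\cdot\,,\xi_n)$, where
$\xi_1,\xi_2,\dots$ are independent samples of the random variable $\xi$.
The \adam\ algorithm \cite{KB} keeps moving averages of these gradients and of
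their squares. The first average gives the direction of the update, and the
second rescales it in each coordinate.

When the stepsize $\gamma$ is constant, the noise keeps the iterates moving,
and one asks where they spend most of their time. The main result of Barakat
and Bianchi \cite[Th.~4.5]{BB} answers this question. If the iterates are
bounded in probability, then the expected fraction of the first $n$ iterations
spent away from the critical points of $F$ vanishes when $n\to\infty$ and then
$\gamma\to0$. The statement is delicate because the smoothness and noise
conditions are only local, whereas the iterates may leave any compact set
infinitely often. In \cite{BB} it is deduced from a detailed study of a
continuous-time version of \adam. We prove it directly from the recursion.

\medskip
\noindent{\bf Contributions}
\begin{itemize}
\item We give a self-contained proof of \cite[Th.~4.5]{BB}, over its whole
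range of parameters (Th.~\ref{th:longrun}). The only tools are Taylor's
inequality, conditional expectation and a telescoping sum.
\item We remove several hypotheses of that theorem. The stochastic gradients
need no moment of order larger than two, their coordinate-wise second moments
may vanish, and Lipschitz continuity is required only of their mean.
\item We obtain a non-asymptotic bound which holds without any stability
condition (Th.~\ref{th:local}). The long-run convergence follows from it in a
few lines.
\end{itemize}
The other results of \cite{BB}, on the differential equation and on decreasing
stepsizes, are neither used nor reproved here.

Section~\ref{sec:adam} describes the algorithm and Section~\ref{sec:discrete}
states the results. Section~\ref{sec:related} compares the argument with
earlier work and gives the origin of its ingredients. All proofs are in
Section~\ref{sec:proofs}.

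\medskip
\noindent{\bf Notations.} Quotients, square roots and inequalities involving
vectors are understood coordinate by coordinate, as are the product $x\odot y$
and the square $x^{\odot2}$. We write $\ps{\cdot,\cdot}$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $\sd(x,A)$ for the distance from $x$ to a set
$A$, and $\one_E$ for the indicator of an event $E$. For real numbers,
$s\wedge t:=\min(s,t)$ and $s_+:=\max(s,0)$.

\section{The \adam\ Algorithm}
\label{sec:adam}

\subsection{Algorithm and Assumptions}

The random variable $\xi$ takes its values in a measurable space $\Xi$. The map
$f:\bR^d\times\Xi\to\bR$ is measurable, and differentiable in its first
argument, with gradient $\nabla f$. Fix $\varepsilon>0$ and $x_0\in\bR^d$.
Given $\gamma>0$ and $\alpha,\beta\in[0,1)$, the algorithm starts from
$m_0=v_0=0$ and computes $z_n:=(x_n,m_n,v_n)$ for $n\geq1$ by
\begin{equation}
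\label{eq:adam}
\begin{aligned}
m_n&=\alpha m_{n-1}+(1-\alpha)\nabla f(x_{n-1},\xi_n)\,,\\
v_n&=\beta v_{n-1}+(1-\beta)\nabla f(x_{n-1},\xi_n)^{\odot2}\,,\\
x_n&=x_{n-1}-\gamma\,\frac{m_n/(1-\alpha^n)}{\varepsilon+\sqrt{v_n/(1-\beta^n)}}\,.
\end{aligned}
\end{equation}
The divisions by $1-\alpha^n$ and $1-\beta^n$ form the bias correction.

\begin{assumption}
\label{hyp:model}
The function $F$ is finite and differentiable, and $\nabla F$ is locally
Lipschitz continuous. For all $x$, $\bE(\nabla f(x,\xi))=\nabla F(x)$. The map
$x\mapsto\bE(\|\nabla f(x,\xi)\|^2)$ is bounded on compact sets.
\end{assumption}

\begin{assumption}
\label{hyp:coercive}
$F(x)\to+\infty$ as $\|x\|\to\infty$.
\end{assumption}

In particular $F$ has a minimizer, so the set $\cS:=\{x:\nabla F(x)=0\}$ is not
empty.

\begin{remark}
\label{rem:model}
Assumption~\ref{hyp:model} follows from \cite[Assumption~2.2]{BB}. The latter
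requires that $f(\,\cdot\,,\xi)$ be almost surely $C^1$, that
$f(x_*,\xi)\in L^1$ and $\nabla f(x_*,\xi)\in L^2$ at some point $x_*$, and that
$x\mapsto\nabla f(x,\xi)$ be locally Lipschitz as a map into $L^2$. The second
moments are then locally bounded, and $G(x):=\bE(\nabla f(x,\xi))$ is locally
Lipschitz. Integrating $\nabla f(\,\cdot\,,\xi)$ along segments and applying
Fubini's theorem shows that $F$ is finite and that
$F(y)-F(x)=\int_0^1\ps{G(x+t(y-x)),y-x}\,dt$. Hence $\nabla F=G$.
\end{remark}

\subsection{Asymptotic Regime}

As in \cite{BB}, the parameters $\alpha=\bar\alpha(\gamma)$ and
$\beta=\bar\beta(\gamma)$ are functions of the stepsize with values in $[0,1)$.
We write $z_n^\gamma=(x_n^\gamma,m_n^\gamma,v_n^\gamma)$ for the resulting
iterates, and we set
\[
a_\gamma:=\frac{1-\bar\alpha(\gamma)}{\gamma}\,,\qquad
b_\gamma:=\frac{1-\bar\beta(\gamma)}{\gamma}\,.
\]

\begin{assumption}
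\label{hyp:regime}
As $\gamma\downarrow0$, $a_\gamma$ and $b_\gamma$ have finite limits $a$ and
$b$, with $0<b\leq4a$.
\end{assumption}

Two deterministic quantities will appear in our bound:
\[
r_\gamma:=\gamma+(b_\gamma-4a_\gamma)_+\,,\qquad
n_\gamma:=\min\{n\geq1:\bar\alpha(\gamma)^n\leq\gamma/2
\text{ and }\bar\beta(\gamma)^n\leq\gamma/2\}\,.
\]
Under Assumption~\ref{hyp:regime}, $r_\gamma\to0$ as $\gamma\downarrow0$, also
in the boundary case $b=4a$. The integer $n_\gamma$ is a time after which the
bias correction is negligible.

\section{Discrete-Time System: Convergence in the Long Run}
\label{sec:discrete}

\begin{assumption}
\label{hyp:iid}
The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.
\end{assumption}

\begin{theorem}[Local bound]
\label{th:local}
Suppose that Assumptions~\ref{hyp:model}, \ref{hyp:coercive}, \ref{hyp:regime}
and~\ref{hyp:iid} are satisfied. For every $R>0$, there exist $C_R,\gamma_R>0$
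such that, for all $\gamma\in(0,\gamma_R]$, $n\geq n_\gamma$ and $N\geq1$,
\begin{equation}
\label{eq:local}
\frac1N\sum_{k=n}^{n+N-1}
\bE\left(\|\nabla F(x_k^\gamma)\|^2\,\one_{\|z_k^\gamma\|\leq R}\right)
\leq C_R\left(\frac1{\gamma N}+r_\gamma\right).
\end{equation}
\end{theorem}

The stability condition of \cite{BB} is the following.

\begin{assumption}
\label{hyp:tight}
For some $\bar\gamma_0>0$, the quantity
$\tau(R):=\sup\{\bP(\|z_n^\gamma\|>R):n\geq0,\ 0<\gamma<\bar\gamma_0\}$
tends to zero as $R\to\infty$.
\end{assumption}

\begin{theorem}[Convergence in the long run]
\label{th:longrun}
Suppose that Assumptions~\ref{hyp:model}, \ref{hyp:coercive}, \ref{hyp:regime},
\ref{hyp:iid} and~\ref{hyp:tight} are satisfied. For every $\delta>0$,
\[
\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sum_{k=1}^n
\bP\left(\sd(x_k^\gamma,\cS)>\delta\right)=0\,.
\]
\end{theorem}

By Remark~\ref{rem:model}, this statement contains \cite[Th.~4.5]{BB}. That
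theorem has the same conclusion. It assumes in addition that
$\bE(\nabla f(x,\xi)^{\odot2})>0$ for all $x$, and that on each compact set a
moment of $\nabla f(x,\xi)$ of order larger than two is bounded.

\medskip
\noindent{\bf Lyapunov function.} From now on we drop the superscript $\gamma$.
For $n\geq1$, define the preconditioner, the velocity, the kinetic energy and
the tracking error by
\[
D_n:=\frac1{\varepsilon+\sqrt{v_n}}\,,\qquad
p_n:=D_n\odot m_n\,,\qquad
P_n:=\frac{\ps{D_n,m_n^{\odot2}}}{2a_\gamma}\,,\qquad
e_n:=m_n-\nabla F(x_{n-1})\,.
\]
For a constant $\lambda\in(0,1]$, to be chosen in terms of $R$, set
\begin{equation}
\label{eq:W}
W_n:=F(x_{n-1})+P_n+\lambda\|e_n\|^2\,.
\end{equation}
On average and to first order in $\gamma$, the first two terms together lose
at least $\gamma\varepsilon\|p_n\|^2$ at each step. The third term loses a
multiple of $\gamma\|e_n\|^2$, at the cost of a small multiple of
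$\gamma\|p_n\|^2$. On bounded sets of states, $p_n$ and $e_n$ together control
$\nabla F(x_n)$.

\medskip
\noindent{\bf Truncation.} Since the assumptions are local, these estimates are
available only while $W_n$ is below a fixed level $c$. Nothing more is needed,
because $W_n\wedge c$ cannot increase at a step which starts from $W_n\geq c$.
Excursions above the level $c$ therefore require no analysis.

\medskip
\noindent{\bf The variable $v_n$.} The recursion for $v_n$ is used only through
the inequality $v_{n+1}\geq\beta v_n$. We never average the squared gradients,
and never differentiate $\sqrt v$. This is why the two additional hypotheses of
\cite{BB} disappear.

\medskip
\noindent{\bf Rate and stability.} If $b<4a$, then $r_\gamma=\gamma$ for small
$\gamma$, and the bound \eqref{eq:local} is of order $\gamma$ as soon as
$N\geq\gamma^{-2}$. The bound gives no information on the time spent outside
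the ball of radius $R$. Controlling that time is the only role of
Assumption~\ref{hyp:tight}.

\section{Related Works}
\label{sec:related}

The only earlier proof of \cite[Th.~4.5]{BB} that we know is the original one
\cite[Sections~7 and~8]{BB}. It establishes existence, uniqueness and
boundedness for a differential equation whose vector field is not locally
Lipschitz, and constructs a strict Lyapunov function for the limiting semiflow.
It then shows that the interpolated iterates converge to the solution, by means
of the theorems of Prokhorov and Skorokhod. It concludes with a general theorem
relating non-homogeneous Markov chains to the Birkhoff center of a semiflow.
For the proof of that theorem the reader is referred to the arguments of
\cite{BHS,FP}, which involve invariant measures and Poincar\'e recurrence.
Section~\ref{sec:proofs} replaces this whole chain. Continuous-time methods also
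underlie later work on decreasing stepsizes \cite{BBHS}, on non-smooth
objectives \cite{XHT}, and on residence times near an equilibrium \cite{WN}.

The terms of \eqref{eq:W} are not new. The energy $F(x_{n-1})+P_n$ and the use
of $v_{n+1}\geq\beta v_n$ are due to Barakat and Bianchi. Steps i) and ii) of
Lemma~\ref{lem:drift} adapt the computation in \cite[Section~9.2]{BB}, which is
the closest earlier argument. There it serves to prove that the decreasing
stepsize iterates are bounded, under global smoothness and growth conditions
and for $b<4a$. A similar energy is used for constant stepsizes in \cite{BB2},
with a globally Lipschitz gradient and two-sided bounds on the effective
stepsize. The resulting bound has a variance term which does not vanish under
Assumption~\ref{hyp:regime}.

The recursion for $\|e_n\|^2$ in step iii) is a standard estimate for moving
averages, see Wang, Fang and Liu \cite{WFL}. Ghadimi, Ruszczy\'nski and Wang
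\cite{GRW} combine such tracking errors with an energy for non-adaptive
methods. For \adam, the tracking error is used by Guo et al.\ \cite{GXYJY} with
bounded preconditioners, and by Li, Rakhlin and Jadbabaie \cite{LRJ} up to a
stopping time on a finite horizon. These two analyses take $\gamma/(1-\alpha)$
small relative to the constants of the problem, whereas $a$ is arbitrary in
Th.~\ref{th:longrun}. An energy containing the momentum error also appears in
Nystr\"om's study of a diffusion model of \adam\ \cite{Ny}. Finally, truncating
a Lyapunov function is a classical device for Markov chains.

Our contribution is to observe that these elements suffice for the long-run
theorem under local assumptions. The point which lets them fit together is that
$W_n<c$ confines $x_{n-1}$ to a compact set which does not depend on $\lambda$.
One can thus choose the level first, then a Lipschitz constant, and $\lambda$
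last.

\section{Proofs of Section~\ref{sec:discrete}}
\label{sec:proofs}

\subsection{Preliminaries}
\label{sec:prelim}

Adding a constant to $f$, we may assume that $F\geq0$. The three terms of $W_n$
are then nonnegative. Let $\bE_n$ be the conditional expectation given
$\cF_n:=\sigma(\xi_1,\dots,\xi_n)$, and let $g_{n+1}:=\nabla f(x_n,\xi_{n+1})$.
Fix $R>0$. Throughout, $n\geq n_\gamma$ and $\gamma$ is small enough that
\begin{equation}
\label{eq:small}
\gamma\leq1\,,\qquad a/2\leq a_\gamma\leq2a\,,\qquad b_\gamma\leq2b\,,\qquad
\beta\geq1/2\,.
\end{equation}

\noindent{\bf Bias correction.} By \eqref{eq:adam}, each coordinate of
$x_n-x_{n-1}$ equals the same coordinate of $-\gamma p_n$ times a factor in
$[\sqrt{1-\beta^n},(1-\alpha^n)^{-1}]$. As $n\geq n_\gamma$ and $\gamma\leq1$,
this interval is contained in $[1-\gamma,1+\gamma]$. Thus
\begin{equation}
\label{eq:step}
\|x_n-x_{n-1}+\gamma p_n\|\leq\gamma^2\|p_n\|\,,\qquad
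\|x_n-x_{n-1}\|\leq2\gamma\|p_n\|\,.
\end{equation}

\noindent{\bf Choice of the constants.} If $\|z_n\|\leq R$, then
$P_n\leq R^2/(a\varepsilon)$, and $\|x_{n-1}\|\leq R+2R/\varepsilon$ by
\eqref{eq:step}. Set
\[
c:=1+\frac{R^2}{a\varepsilon}
+\max_{\|x\|\leq R+2R/\varepsilon}\left(F(x)+(R+\|\nabla F(x)\|)^2\right).
\]
Whatever the value of $\lambda\in(0,1]$, we have
\begin{equation}
\label{eq:incl}
\{\|z_n\|\leq R\}\subset\{W_n<c\}\,.
\end{equation}
By Assumption~\ref{hyp:coercive}, some closed ball $B$ contains every point
within distance one of $\{F\leq c\}$. Let $L>0$ be a Lipschitz constant of
$\nabla F$ on $B$, and set
\[
\lambda:=1\wedge\frac{a\varepsilon}{16L^2}\,,\qquad
M:=\sqrt{c/\lambda}+\max_{x\in B}\|\nabla F(x)\|\,.
\]
Finally, choose $\gamma_R\in(0,\varepsilon/(2M)]$ such that \eqref{eq:small}
holds for all $\gamma\leq\gamma_R$, and let $\gamma\leq\gamma_R$.

If $W_n<c$, then $F(x_{n-1})<c$ and $\|e_n\|^2<c/\lambda$. Hence
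$\|m_n\|\leq M$, and \eqref{eq:step} gives
$\|x_n-x_{n-1}\|\leq2\gamma M/\varepsilon\leq1$. Therefore, on $\{W_n<c\}$,
\begin{equation}
\label{eq:bounded}
x_{n-1},x_n\in B\,,\qquad \|m_n\|\leq M\,,\qquad
\bE_n(g_{n+1})=\nabla F(x_n)\,,\qquad \bE_n(\|g_{n+1}\|^2)\leq C\,,
\end{equation}
where the last two relations come from Assumptions~\ref{hyp:model}
and~\ref{hyp:iid}. Here and below, $C$ stands for deterministic constants which
may depend on $R$, but not on $n$ or $\gamma$.

\subsection{Proof of Th.~\ref{th:local}}

\begin{lemma}
\label{lem:drift}
In the setting of Section~\ref{sec:prelim}, almost surely on the event
$\{W_n<c\}$,
\[
\bE_n(W_{n+1})\leq W_n
-\frac\gamma2\left(\varepsilon\|p_n\|^2+\lambda a\|e_n\|^2\right)
+C\gamma r_\gamma\,.
\]
\end{lemma}

\begin{proof}
We bound the three terms of \eqref{eq:W} in turn, using \eqref{eq:bounded} and
$\gamma\leq r_\gamma\leq C$.

\smallskip
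\noindent i) \emph{The objective.} Taylor's inequality at $x_n$ gives
$F(x_n)-F(x_{n-1})\leq\ps{\nabla F(x_n),x_n-x_{n-1}}+\frac L2\|x_n-x_{n-1}\|^2$.
By \eqref{eq:step} and $\|p_n\|\leq M/\varepsilon$,
\begin{equation}
\label{eq:F}
F(x_n)\leq F(x_{n-1})-\gamma\ps{\nabla F(x_n),p_n}+C\gamma^2\,.
\end{equation}

\noindent ii) \emph{The kinetic energy.} Let $q:=1-\sqrt\beta$. Then
$0\leq q\leq1-\beta=\gamma b_\gamma\leq1/2$, and
\[
q=\tfrac12(\gamma b_\gamma+q^2)\leq2\gamma a_\gamma+C\gamma r_\gamma\,.
\]
Fix an index $i$, and write $D,m,v,p,G$ for the $i$-th coordinates of
$D_n,m_n,v_n,p_n,\nabla F(x_n)$. Note that $0<D\leq1/\varepsilon$ and
$D\sqrt v=1-\varepsilon D$. From $v_{n+1}\geq\beta v_n$ and the inequality
$(1-t)^{-1}\leq1+t+2t^2$, valid on $[0,1/2]$, we get
\[
D_{n+1,i}\leq\frac1{\varepsilon+(1-q)\sqrt v}
=\frac D{1-q(1-\varepsilon D)}
\leq D+2\gamma a_\gamma D(1-\varepsilon D)+C\gamma r_\gamma\,.
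\]
Since $m_{n+1,i}=m+\gamma a_\gamma(g_{n+1,i}-m)$, we also have
\[
\bE_n(m_{n+1,i}^2)\leq m^2+2\gamma a_\gamma m(G-m)+C\gamma^2\,.
\]
The upper bound on $D_{n+1,i}$ is positive and $\cF_n$-measurable, so the two
bounds can be multiplied:
\begin{align*}
\bE_n(D_{n+1,i}\,m_{n+1,i}^2)
&\leq Dm^2+2\gamma a_\gamma\left(Dm(G-m)+D(1-\varepsilon D)m^2\right)
+C\gamma r_\gamma\\
&=Dm^2+2\gamma a_\gamma\left(pG-\varepsilon p^2\right)+C\gamma r_\gamma\,.
\end{align*}
Summing over $i$ and dividing by $2a_\gamma$ yields
\begin{equation}
\label{eq:P}
\bE_n(P_{n+1})\leq P_n+\gamma\ps{\nabla F(x_n),p_n}
-\gamma\varepsilon\|p_n\|^2+C\gamma r_\gamma\,.
\end{equation}

\noindent iii) \emph{The tracking error.} Let
$u_n:=\nabla F(x_{n-1})-\nabla F(x_n)$, so that $\|u_n\|\leq2\gamma L\|p_n\|$ by
\eqref{eq:step}. We have
\[
e_{n+1}=\alpha(e_n+u_n)+(1-\alpha)(g_{n+1}-\nabla F(x_n))\,.
\]
The last term has conditional mean zero and conditional second moment at most
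$C\gamma^2$. The vector $\alpha(e_n+u_n)$ is the convex combination of $e_n$ and
$\alpha u_n/(1-\alpha)$ with weights $\alpha$ and $1-\alpha$. By convexity of
$\|\cdot\|^2$, and because $1-\alpha\geq\gamma a/2$,
\begin{equation}
\label{eq:e}
\bE_n(\|e_{n+1}\|^2)
\leq\alpha\|e_n\|^2+\frac{\|u_n\|^2}{1-\alpha}+C\gamma^2
\leq\left(1-\frac{\gamma a}2\right)\|e_n\|^2
+\frac{8\gamma L^2}a\|p_n\|^2+C\gamma^2\,.
\end{equation}

Add \eqref{eq:F}, \eqref{eq:P} and $\lambda$ times \eqref{eq:e}. The inner
products cancel, and $8\lambda L^2/a\leq\varepsilon/2$. This gives the lemma.
\end{proof}

\noindent{\bf End of the Proof of Th.~\ref{th:local}.}
Suppose that $\|z_n\|\leq R$. Then $W_n<c$ by \eqref{eq:incl}, and
$\|m_n\|\leq(\varepsilon+\sqrt R)\|p_n\|$. As $\nabla F(x_n)=m_n-e_n-u_n$,
\[
\|\nabla F(x_n)\|\leq(\varepsilon+\sqrt R+2L)\|p_n\|+\|e_n\|\,.
\]
Hence there is a constant $\kappa>0$, independent of $n$ and $\gamma$, such that
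\[
\kappa\|\nabla F(x_n)\|^2\,\one_{\|z_n\|\leq R}
\leq\tfrac12\left(\varepsilon\|p_n\|^2+\lambda a\|e_n\|^2\right).
\]
We claim that, almost surely,
\begin{equation}
\label{eq:trunc}
\bE_n(W_{n+1}\wedge c)\leq W_n\wedge c
-\gamma\kappa\|\nabla F(x_n)\|^2\,\one_{\|z_n\|\leq R}+C\gamma r_\gamma\,.
\end{equation}
On $\{W_n<c\}$, this follows from Lemma~\ref{lem:drift}, since
$W_{n+1}\wedge c\leq W_{n+1}$ and $W_n\wedge c=W_n$. On $\{W_n\geq c\}$, the
left-hand side is at most $c=W_n\wedge c$, and the indicator is zero by
\eqref{eq:incl}. The claim is proved.

Take expectations in \eqref{eq:trunc} and sum over $N$ consecutive indices. As
$0\leq W_k\wedge c\leq c$ for all $k\geq1$,
\[
\gamma\kappa\sum_{k=n}^{n+N-1}
\bE\left(\|\nabla F(x_k)\|^2\,\one_{\|z_k\|\leq R}\right)
\leq c+CN\gamma r_\gamma\,.
\]
Dividing by $\gamma\kappa N$ gives \eqref{eq:local}. \qed

\subsection{Proof of Th.~\ref{th:longrun}}

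Fix $\delta,R>0$. The set $\{x:\|x\|\leq R,\ \sd(x,\cS)\geq\delta\}$ is compact
and contains no critical point, so $\|\nabla F\|\geq\eta$ on it for some
$\eta>0$. For $\gamma<\bar\gamma_0$ and every $k$, Markov's inequality gives
\[
\bP(\sd(x_k^\gamma,\cS)>\delta)\leq\tau(R)
+\eta^{-2}\,\bE\left(\|\nabla F(x_k^\gamma)\|^2\,\one_{\|z_k^\gamma\|\leq R}\right).
\]
For fixed $\gamma$, the finitely many indices $k<n_\gamma$ do not affect the
upper limit of the averages. By Th.~\ref{th:local}, for every
$\gamma<\bar\gamma_0\wedge\gamma_R$,
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bP(\sd(x_k^\gamma,\cS)>\delta)
\leq\tau(R)+\eta^{-2}C_R\,r_\gamma\,.
\]
Letting $\gamma\downarrow0$ and then $R\to\infty$ completes the proof. \qed

\end{document}
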